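\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}

\title{Almost Everywhere Convergence of Jacobi Weighted Histopolation on Chebyshev Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pointwise convergence of polynomial histopolation on $[-1,1]^d$ for a product of Jacobi weights $\omega_1,\dots,\omega_d$. In every variable, the data are weighted averages over $N$ cells of angular half-length $\rho_N\le\pi/(2N)$ centered at the Chebyshev nodes. This is the configuration whose Gram matrix is exactly diagonal for the Chebyshev weight of the first kind. We prove an analogue of the Carleson--Hunt theorem, together with its converse. If $\inf_N N\rho_N>0$, the histopolants converge almost everywhere for every function in $L^p$, $p>1$, with respect to the weight $\prod_j(1+\omega_j)$, and in particular for every bounded measurable function. If $\inf_N N\rho_N=0$, there is a continuous function whose histopolants are unbounded almost everywhere. For the constant weight, we also show that the exponent $p=1$ cannot be included. Thus, averages over sufficiently long cells avoid the almost everywhere divergence which, by the Erd\H{o}s--V\'ertesi theorem, occurs for Lagrange interpolation at any system of nodes. The convergence proof combines the variation norm Carleson theorem, an orthogonality argument for the aliased frequencies, and a comparison principle for weighted averages.

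\medskip
\noindent\textbf{Keywords} Histopolation $\cdot$ Almost everywhere convergence $\cdot$ Jacobi weights $\cdot$ Maximal inequalities $\cdot$ Carleson's theorem

\noindent\textbf{Mathematics Subject Classification} 65D05 $\cdot$ 41A05 $\cdot$ 42A20
\end{abstract}

\section{Introduction}

In tomography, imaging, and finite volume computations, a function is known through its means over small regions, possibly taken with respect to a nonuniform density. \emph{Histopolation} recovers the polynomial having the same means, and \emph{weighted histopolation} does so for weighted means. Recent work treats unisolvence and Lebesgue constants~\cite{BE}, as well as the conditioning and the singular values of the moment matrices~\cite{BS,GNS1,GNS3}. In particular, Guessab, Nudo and Serra-Capizzano~\cite{GNS} considered $N$ cells of angular half-length $\rho$ centered at the Chebyshev nodes. For the Chebyshev weight of the first kind, they proved that the Gram matrix is exactly diagonal, also on Cartesian products, and that the conditioning improves as the cells shrink. These results concern the linear system. They leave open whether the reconstructions tend to the measured function when nothing is known about its smoothness.

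For point data, the answer is negative. Gr\"unwald~\cite{Gr} and Marcinkiewicz~\cite{Ma} found continuous functions whose interpolants at the Chebyshev nodes diverge everywhere. Erd\H{o}s and V\'ertesi~\cite{EV} proved that, for \emph{any} system of nodes, the Lagrange interpolants of some continuous function are unbounded almost everywhere. By contrast, Fourier series of $L^p$ functions, $p>1$, converge almost everywhere, by the theorem of Carleson~\cite{Ca} and Hunt~\cite{Hu}. Cell averages are local, like point values, and they are integral functionals, like Fourier coefficients. It is therefore natural to ask which of the two behaviors histopolation has.

The closest convergence result we know is that of Bruni Bruno and Erb~\cite{BE}. They proved that the Lebesgue constant of the Chebyshev--Lobatto cells grows logarithmically, which gives uniform convergence under a Dini--Lipschitz condition. They also observed that no choice of cells gives uniform convergence for all continuous functions. The related $L^p$ theory of equidistant trigonometric interpolation goes back to Marcinkiewicz and Zygmund~\cite{MZ}. Pointwise results are known for Kantorovich sampling series~\cite{CMV}, which also use local averages, but they require absolutely summable kernels. To our knowledge, almost everywhere convergence of histopolants without smoothness assumptions has not been established before, even in one variable and for the constant weight.

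In this paper, we answer the question for the cells of~\cite{GNS}, in any dimension $d$ and for any product of Jacobi weights $\omega_1,\dots,\omega_d$. We use the same number $N$ of cells and the same half-length $\rho_N\le\pi/(2N)$ in all variables. The answer depends only on whether
\[
\inf_N N\rho_N>0,
\]
that is, on whether the cells cover a fixed proportion of the domain. If they do, the histopolants converge almost everywhere for every $f\in L^p(\prod_j(1+\omega_j))$, $p>1$. If they do not, the histopolants of some continuous function are unbounded almost everywhere. This is Theorem~\ref{thm:main}. As a consequence, the derivatives of the Chebyshev--Lobatto interpolants of any $F\in W^{1,p}(-1,1)$, $p>1$, converge to $F'$ almost everywhere.

The discrete orthogonality behind the diagonal Gram matrix expresses a histopolant as a sum of aliased blocks of a Fourier series. The Carleson--Hunt theorem controls each block. However, the $m$-th block has a coefficient of order $1/|m|$, so these bounds cannot be summed. In one variable, we obtain the missing decay from the variation norm Carleson theorem of Oberlin, Seeger, Tao, Thiele and Wright~\cite{OSTTW}, which we use as a known result. In several variables, we treat a single block by the method of Fefferman~\cite{Fe1}. To sum the blocks, we show that thin layers along their faces lie in frequency sectors which do not depend on $N$ and have bounded overlap. For general Jacobi weights the diagonal structure is lost, and we prove instead an equiconvergence result.

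Section~\ref{sec:setting} introduces the operators and their periodic model. Section~\ref{sec:max} proves the maximal inequality. Section~\ref{sec:jacobi} reduces Jacobi weights to the constant weight and establishes convergence. Section~\ref{sec:sharp} contains the divergence results and the final criterion.

\section{Histopolation on cells of constant angular length}\label{sec:setting}

In this section, we define the histopolation operators and relate the unweighted one to an operator on the torus $\TT=\mathbb R/2\pi\ZZ$.

For each $N\ge3$, fix $\rho=\rho_N\in(0,\pi/(2N)]$ and set
\[
\eta=\eta_N=N\rho_N,\qquad \eta_*=\inf_{N\ge3}\eta_N .
\]
Let
\[
\tau_i=\frac{(2i-1)\pi}{2N},\qquad J_i=[\tau_i-\rho,\tau_i+\rho],\qquad i=1,\dots,2N.
\]
For $i=1,\dots,N$, we consider the Chebyshev nodes $t_i=\cos\tau_i$ and the cells
\[
s_i=[\cos(\tau_i+\rho),\cos(\tau_i-\rho)],\qquad |s_i|=2\sin\tau_i\sin\rho .
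\]
For $\rho=\pi/(2N)$, the cells form the Chebyshev--Lobatto partition of $[-1,1]$. Given a Jacobi weight $\omega(x)=(1-x)^\alpha(1+x)^\beta$, $\alpha,\beta>-1$, we put
\[
\mu_i^\omega(f)=\frac{\int_{s_i}f\omega\,dx}{\int_{s_i}\omega\,dx},\qquad i=1,\dots,N.
\]
A polynomial whose averages all vanish has a zero in the interior of every cell. Hence there is a unique $\HH_N^\omega f$ in the space $\Pi_{N-1}$ of polynomials of degree less than $N$ with the same averages as $f$. For $\omega=1$ we write $\mu_i$ and $\HH_N$.

In dimension $d$, let $\omega(x)=\prod_{j=1}^d\omega_j(x_j)$, where each $\omega_j$ is a Jacobi weight. We set
\[
\HH_N^\omega=\HH_N^{\omega_1}\otimes\dots\otimes\HH_N^{\omega_d}.
\]
Thus $\HH_N^\omega f$ has degree less than $N$ in each variable and has the same weighted averages as $f$ over the $N^d$ product cells. We work with real functions in
\[
X^p_\omega=L^p\Big([-1,1]^d,\ \prod_{j=1}^d\big(1+\omega_j(x_j)\big)\,dx\Big).
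\]
This space is $L^p(\omega)$ if all the Jacobi parameters are nonpositive, as for the Legendre weight and the first kind Chebyshev weight. It is $L^p(dx)$ if they are all nonnegative.

The positive constants $C,c$ may depend on $d$, on the Lebesgue exponents, and on the Jacobi parameters. They depend on the sequence $(\rho_N)$ only where $\eta_*>0$ is assumed, and then only through $\eta_*$. We write $C_x$ for a constant that also depends on a point $x$.

Let $\sinc t=(\sin t)/t$ and
\[
\chi(t)=\tfrac12\big(\sgn(t+1)-\sgn(t-1)\big),\qquad \sgn0=0.
\]
Thus $\chi=1$ on $(-1,1)$, $\chi(\pm1)=1/2$, and $\chi=0$ elsewhere. For $g\in L^1(\TT)$, let $\nu_i(g)$ be the mean of $g$ over $J_i$, and define
\[
h_Ng(\theta)=\sum_{i=1}^{2N}\nu_i(g)K_N(\theta-\tau_i),\qquad
K_N(t)=\frac1{2N}\sum_{|k|\le N}\frac{\chi(k/N)}{\sinc(k\rho)}\,e^{\ii kt}.
\]
We also set
\[
Ef(\theta)=f(\cos\theta)\sin\theta,\qquad
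b_{N,m}(t)=\frac{\sinc((t+2m)\eta)}{\sinc(t\eta)},\quad m\in\ZZ,\ |t|\le\tfrac32 .
\]
The product $b_{N,m}\chi$ is extended by zero to $\mathbb R$.

\begin{lemma}\label{lem:periodic}
The following statements hold.
\begin{enumerate}
\item[(i)] For any trigonometric polynomial $g$,
\begin{equation}\label{eq:alias}
h_Ng(\theta)=\sum_{m\in\ZZ}(-1)^me^{-2\ii Nm\theta}\sum_{n\in\ZZ}(b_{N,m}\chi)\Big(\frac nN-2m\Big)\,\widehat g(n)e^{\ii n\theta}.
\end{equation}
In particular, $h_N$ reproduces $\sin N\theta$ and all trigonometric polynomials of degree less than $N$.
\item[(ii)] For $|t|\le\pi$,
\begin{equation}\label{eq:kernel}
\Big|K_N(t)-\frac{\sin(Nt)\cot(t/2)}{2N\sinc\eta}\Big|\le\frac{C\eta^2}{(1+N|t|)^2},
\qquad |K_N(t)|\le\frac C{1+N|t|}.
\end{equation}
\item[(iii)] For any $f\in L^1(-1,1)$, we have $E\HH_Nf=h_NEf$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nu_i(e^{\ii n\theta})=\sinc(n\rho)e^{\ii n\tau_i}$. Moreover, $\frac1{2N}\sum_{i=1}^{2N}e^{\ii(n-k)\tau_i}$ equals $(-1)^m$ if $n-k=2Nm$, and it vanishes if $2N$ does not divide $n-k$. This gives~\eqref{eq:alias}. It follows that $h_Ne^{\ii n\theta}=e^{\ii n\theta}$ for $|n|<N$ and $h_Ne^{\pm\ii N\theta}=\pm\ii\sin N\theta$, which proves (i).

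Since $\sum_k\chi(k/N)e^{\ii kt}=\sin(Nt)\cot(t/2)$, the difference in~\eqref{eq:kernel} equals
\[
\frac1{2N}\sum_{|k|\le N}u(k/N)e^{\ii kt},\qquad u(s)=\frac1{\sinc(s\eta)}-\frac1{\sinc\eta}.
\]
Here $u(\pm1)=0$ and $\|u\|_{C^2[-1,1]}\le C\eta^2$. Hence the sequence $u(k/N)$, extended by zero, has $\ell^1$ norm at most $CN\eta^2$, and its second differences have $\ell^1$ norm at most $C\eta^2/N$. Two summations by parts give the first estimate in~\eqref{eq:kernel}, and the second one follows from it.

Finally,
\begin{equation}\label{eq:numu}
\nu_i(Ef)=\frac1{2\rho}\int_{s_i}f\,dx=\sinc(\rho)\sin(\tau_i)\,\mu_i(f),\qquad i=1,\dots,N,
\end{equation}
and $\nu_{2N+1-i}(Ef)=-\nu_i(Ef)$ because $Ef$ is odd. Therefore $h_NEf=h_NE\HH_Nf$. Since $E\HH_Nf$ is a sine polynomial of degree at most $N$, it is reproduced by $h_N$.
\end{proof}

Let $M$ be the centered Hardy--Littlewood maximal operator acting on periodic functions. If $\eta_*>0$, then~\eqref{eq:kernel} gives
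\begin{equation}\label{eq:crude}
|h_Ng(\theta)|\le C\int_{-\pi}^{\pi}\frac{N|g(\theta-t)|}{1+N|t|}\,dt\le C\log N\;Mg(\theta).
\end{equation}

\section{A maximal inequality in arbitrary dimension}\label{sec:max}

In this section, we bound the maximal operator of the tensor powers $h_N^{\otimes d}$ on $L^p(\TT^d)$.

We denote by $\MM$ the composition of the operators $M$ in the separate variables. It is bounded on $L^q(\TT^d)$ for $1<q<\infty$. For $\Gamma\subset\ZZ^d$, let $P_\Gamma g=\sum_{n\in\Gamma}\widehat g(n)e^{\ii n\cdot\theta}$. It suffices to prove the inequalities below for trigonometric polynomials and for suprema over finitely many $N$. The general case follows by density and monotone convergence.

We first recall three known facts.

\begin{enumerate}
\item[(F1)] For $g$ on $\TT$, let
\[
\mathcal Cg=\sup_I|P_Ig|,\qquad \mathcal Vg=\sup_{\{I_l\}}\Big(\sum_l|P_{I_l}g|^3\Big)^{1/3},
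\]
where $I$ runs over the intervals of $\ZZ$ and $\{I_l\}$ over the finite families of disjoint intervals. Then
\[
\|\mathcal Cg\|_q\le C\|g\|_q\quad(1<q<\infty),\qquad \|\mathcal Vg\|_2\le C\|g\|_2 .
\]
The first bound is the Carleson--Hunt theorem~\cite{Ca,Hu}. The second is the case $r=3$, $p=2$ of~\cite[Theorem~1.1]{OSTTW}, which states that the $r$-variation of the sequence of Fourier partial sums is bounded on $L^p(\TT)$ for $r>2$ and $r/(r-1)<p<\infty$. To pass from symmetric partial sums to intervals, apply these theorems separately to the positive and the negative frequencies of $g$.

\item[(F2)] If $\Gamma=\{n\in\ZZ^d:v\cdot n>a\}$ or $\Gamma=\{n\in\ZZ^d:v\cdot n\ge a\}$, with $v\in\ZZ^d$, then $\|P_\Gamma g\|_q\le C\|g\|_q$ for $1<q<\infty$, uniformly in $v$ and $a$. This follows by applying the M.~Riesz theorem~\cite[Chapter~VII]{Zy} to $t\mapsto g(\theta+tv)$ and integrating in $\theta$.

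\item[(F3)] Let $\varphi(t)=\int_{\mathbb R}\kappa(s)e^{-\ii st}ds$, where $|\kappa|\le\kappa^*$ and $\kappa^*$ is even, integrable, and nonincreasing on $[0,\infty)$. We call $\kappa^*$ a \emph{majorant} for $\varphi$. Then, for any real $a$,
\[
\Big|\sum_n\varphi\Big(\frac nN-a\Big)\widehat g(n)e^{\ii n\theta}\Big|
\le\int_{\mathbb R}\kappa^*(s)\Big|g\Big(\theta-\frac sN\Big)\Big|ds\le\|\kappa^*\|_1\,Mg(\theta).
\]
\end{enumerate}

For $m\in\ZZ^d$, let $S_{N,m}$ be the operator on $\TT^d$ with Fourier multiplier
\[
\prod_{j=1}^d\chi\Big(\frac{n_j}N-2m_j\Big).
\]
It selects the frequency cube with center $2Nm$ and side $2N$.

\subsection{A single frequency cube}

The following lemma adapts the argument used by Fefferman~\cite{Fe1} for polygonal partial sums. We need its uniformity in $m$.

\begin{lemma}\label{lem:cube}
For $1<q<\infty$, we have $\|\sup_N|S_{N,m}g|\|_q\le C\|g\|_q$, with $C$ independent of $m\in\ZZ^d$.
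\end{lemma}

\begin{proof}
The multiplier of $S_{N,m}$ is a combination, with coefficients $\pm2^{-d}$, of the products $\prod_j\sgn(n_j-Na_j)$, where $a_j=2m_j\pm1\ne0$. For an integer $k$, we have $\sgn k=\frac12(\sgn(k+\frac12)+\sgn(k-\frac12))$. Hence it is enough to treat the multipliers
\[
\prod_{j=1}^d\sgn(y_j-N),\qquad y_j=\frac{n_j+e_j}{a_j},
\]
with fixed $e_j\in\{-\frac12,\frac12\}$. No $y_j$ is an integer.

For a permutation $\sigma$, let $\Gamma_\sigma$ be the set of $n$ such that $y_{\sigma(1)}\le\dots\le y_{\sigma(d)}$, where ties are ordered by the index. These sets partition $\ZZ^d$ and do not depend on $N$. Each of them is an intersection of $d-1$ half-spaces as in (F2). On $\Gamma_\sigma$,
\[
\prod_{j=1}^d\sgn(y_j-N)=1+2\sum_{l=1}^d(-1)^l\mathbf 1_{\{y_{\sigma(l)}<N\}}.
\]
Each indicator restricts a single frequency variable to a half-line. The corresponding operator, applied to $P_{\Gamma_\sigma}g$, is therefore dominated by $\mathcal C$ acting in that variable. The claim follows from (F1) and (F2).
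\end{proof}

\subsection{Summation over the aliased cubes}

For a row of $2L+1$ cubes, Lemma~\ref{lem:cube} gives a bound of order $L$. We now improve this by a power of $L$.

\begin{lemma}\label{lem:row}
Let $1<p<\infty$. There is $\delta>0$ such that, for all integers $L\ge1$ and all $m'\in\ZZ^{d-1}$,
\[
\Big\|\sup_N\sum_{|k|\le L}|S_{N,(m',k)}g|\Big\|_p\le CL^{1-\delta}\|g\|_p .
\]
\end{lemma}

\begin{proof}
We first take $p=2$. Set $\lambda=1/(2L)$ and
\[
\psi(t)=\max\{0,1-|t|/\lambda\},\qquad \chi_0(t)=\chi(t)\big(1-\psi(t-1)-\psi(t+1)\big).
\]
The trapezoid $\chi_0$ is the convolution of $\mathbf 1_{[-1+\lambda/2,\,1-\lambda/2]}$ and $\lambda^{-1}\mathbf 1_{[-\lambda/2,\,\lambda/2]}$. Hence it has the majorant $C\min\{1,|s|^{-1},\lambda^{-1}s^{-2}\}$, whose integral is at most $C\log(2L)$. The function $\psi$ has the majorant $C\lambda/(1+\lambda^2s^2)$, whose integral is a constant.

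Write $z_j=n_j/N-2m_j$ for $j<d$ and $z_d=n_d/N-2k$. Since $\chi_0\chi=\chi_0$, telescoping gives
\begin{equation}\label{eq:split}
\prod_{l=1}^d\chi(z_l)=\chi(z_d)\prod_{l<d}\chi_0(z_l)
+\sum_{j<d}\sum_{e=\pm1}\Big(\psi(z_j-e)\prod_{l<j}\chi_0(z_l)\Big)\prod_{l=1}^d\chi(z_l).
\end{equation}
For $d=1$, only the first term is present.

Consider the first term. The multiplier $\chi(z_d)$ is the mean of the indicators of
\[
(2k-1)N\le n_d<(2k+1)N\qquad\text{and}\qquad(2k-1)N<n_d\le(2k+1)N.
\]
As $k$ varies, each of these two families consists of disjoint intervals. By H\"older's inequality, the moduli of the corresponding parts of $g$ have sum over $|k|\le L$ at most $(2L+1)^{2/3}\mathcal V_dg$, where $\mathcal V_d$ is $\mathcal V$ acting in the last variable. The factor $\prod_{l<d}\chi_0(z_l)$ does not depend on $k$. We apply the first inequality in (F3), sum over $k$ under the integral, and then apply the second one. Thus, for every $N$, the first term contributes at most
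\[
CL^{2/3}\log^{d-1}(2L)\,\MM(\mathcal V_dg).
\]
By (F1), this function has $L^2$ norm at most $CL^{3/4}\|g\|_2$.

Now fix $j<d$ and $e=\pm1$, and put $a=2m_j+e$, so that $|a|\ge1$. If the corresponding term in~\eqref{eq:split} is nonzero at $n$, then
\[
\frac{n_j}N=a+u,\qquad \frac{n_d}N=2k+v,\qquad |u|\le\lambda,\quad |v|\le1 .
\]
Since $|2ku|\le1$, we obtain $n_j\ne0$ and
\[
\Big|\frac{an_d}{n_j}-2k\Big|=\frac{|av-2ku|}{|a+u|}\le\frac{|a|+1}{|a|-1/2}\le4 .
\]
Therefore, in this term we may replace $g$ by $P_{\Sigma_k}g$, where
\[
\Sigma_k=\{n\in\ZZ^d:\ n_j\ne0,\ |an_d/n_j-2k|\le4\}.
\]
The sectors $\Sigma_k$ do not depend on $N$, and each $n$ belongs to at most five of them. By (F3), for every $N$ these terms contribute at most
\[
C\log^{d}(2L)\sum_{|k|\le L}\MM\Big(\sup_N|S_{N,(m',k)}P_{\Sigma_k}g|\Big).
\]
By Lemma~\ref{lem:cube}, the Cauchy--Schwarz inequality, and Parseval's identity, the $L^2$ norm of this function is at most
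\[
C\log^{d}(2L)\sum_{|k|\le L}\|P_{\Sigma_k}g\|_2\le CL^{1/2}\log^{d}(2L)\|g\|_2\le CL^{3/4}\|g\|_2 .
\]
This proves the case $p=2$ with $\delta=1/4$.

For $p\ne2$, choose $q\in(1,\infty)$ and $\vartheta\in(0,1)$ with $1/p=\vartheta/2+(1-\vartheta)/q$. By Lemma~\ref{lem:cube}, the sublinear operator in the statement has norm at most $CL$ on $L^q$. The Marcinkiewicz interpolation theorem gives the claim with $\delta=\vartheta/4$.
\end{proof}

\begin{theorem}\label{thm:max}
Assume that $\eta_*>0$, and let $d\ge1$ and $1<p<\infty$. Then, for all $g\in L^p(\TT^d)$,
\[
\Big\|\sup_N|h_N^{\otimes d}g|\Big\|_p\le C\|g\|_p .
\]
Moreover, $h_N^{\otimes d}g\to g$ almost everywhere and in $L^p(\TT^d)$.
\end{theorem}

\begin{proof}
Let $\zeta$ be a smooth function supported in $[-3/2,3/2]$ and equal to one on $[-1,1]$. On its support, $\sinc(t\eta)\ge\sinc(3\pi/4)>0$. The function $\sinc s$ and its first two derivatives are bounded by $C/(1+|s|)$. Since $\eta_*\le\eta\le\pi/2$, we get $\|\zeta b_{N,m}\|_{C^2}\le C/(1+|m|)$. Hence $\zeta b_{N,m}$ has the majorant $C(1+|m|)^{-1}(1+s^2)^{-1}$.

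Set
\[
w(m)=\prod_{j=1}^d\frac1{1+|m_j|},\qquad \mathcal Ag=\sup_N\sum_{m\in\ZZ^d}w(m)|S_{N,m}g| .
\]
Using~\eqref{eq:alias} and (F3) in each variable, we obtain
\[
|h_N^{\otimes d}g(\theta)|\le C\int_{\mathbb R^d}\sum_mw(m)\Big|S_{N,m}g\Big(\theta-\frac sN\Big)\Big|\prod_{j=1}^d\frac{ds_j}{1+s_j^2}\le C\MM(\mathcal Ag)(\theta).
\]
It remains to estimate $\mathcal Ag$. The term $m=0$ is covered by Lemma~\ref{lem:cube}. We group the other $m$ according to the number $L\in\{1,2,4,\dots\}$ with $L/2<\max_j|m_j|\le L$ and to a coordinate at which the maximum is attained. By symmetry, we may take this coordinate to be the last one. Then $w(m)\le2L^{-1}\prod_{j<d}(1+|m_j|)^{-1}$, and Lemma~\ref{lem:row} yields
\[
\|\mathcal Ag\|_p\le C\sum_{L=1,2,4,\dots}L^{-\delta}\log^{d-1}(2L)\,\|g\|_p\le C\|g\|_p .
\]
This proves the maximal inequality. Trigonometric polynomials are dense in $L^p(\TT^d)$, and each of them is reproduced for large $N$. The convergence statements follow.
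\end{proof}

\section{Jacobi weights and reduction to the constant weight}\label{sec:jacobi}

In this section, we show that $\HH_N^\omega f-\HH_Nf$ tends to zero inside the interval, and we deduce the convergence theorem. Until Theorem~\ref{thm:conv}, we take $d=1$ and assume no lower bound on $\eta_N$ unless it is stated.

Put $i^*=\min\{i,N+1-i\}$ and $I_i=[(i-1)\pi/N,i\pi/N]\supset J_i$. Then $\sin\tau_i$ is comparable to $i^*/N$. On $I_i$ we have $\sin\theta\le\pi i^*/N$, and also $\sin\theta\ge i^*/N$ if $1<i<N$. The logarithmic derivatives of $\omega(\cos\theta)$ and of
\[
W(\theta)=\omega(\cos\theta)\sin\theta
\]
are bounded by $C/\sin\theta$. Consequently,
\begin{equation}\label{eq:flat}
\sup_{s_i}\Big|\frac{\omega}{\mu_i(\omega)}-1\Big|\le\frac C{i^*},\qquad
\sup_{J_i}\Big|\frac{W}{\nu_i(W)}-1\Big|\le\frac C{i^*},\qquad 1<i<N.
\end{equation}

\subsection{A comparison principle}

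Let $T_N(\cos\theta)=\cos N\theta$ and $U(\cos\theta)=\sin(N\theta)/\sin\theta$. Then $U\in\Pi_{N-1}$, and $U$ has sign $(-1)^{i-1}$ in the interior of $s_i$. The polynomial
\[
\Omega=T_N-\HH_N^\omega T_N
\]
has degree $N$, and all its weighted averages vanish. Hence its zeros are simple, and exactly one of them, $\xi_i=\cos\theta_i$, lies in the interior of each $s_i$. The next lemma uses a zero counting argument of the type familiar from Duffin and Schaeffer~\cite{DS}.

\begin{lemma}\label{lem:comparison}
For any real $P\in\Pi_{N-1}$,
\[
\max_j\Big|\frac{P(\xi_j)}{U(\xi_j)}\Big|\le\max_i\Big|\frac{\mu_i^\omega(P)}{\mu_i^\omega(U)}\Big| .
\]
\end{lemma}

\begin{proof}
Suppose that $a=P(\xi_j)/U(\xi_j)$ exceeds the right-hand side in modulus. Then $Q=aU-P$ vanishes at $\xi_j$, and its averages are nonzero and alternate in sign. The polynomial
\[
R=Q-\frac{Q'(\xi_j)}{\Omega'(\xi_j)}\,\Omega
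\]
has the same averages, so it changes sign at least $N-1$ times. On the other hand, $\deg R\le N$ and $(x-\xi_j)^2$ divides $R$, so it changes sign at most $N-2$ times. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:stability}
For any real $P\in\Pi_{N-1}$,
\[
\|EP\|_\infty\le C\,B(P)\log N,\qquad\text{where}\quad B(P)=\max_i\ \sin(\tau_i)\,|\mu_i^\omega(P)| .
\]
\end{lemma}

\begin{proof}
On the middle half of $J_i$ we have $|\sin N\theta|\ge1/\sqrt2$. The weight $W$ is comparable to $\theta^{2\alpha+1}(\pi-\theta)^{2\beta+1}$, where both exponents exceed $-1$. Hence the middle half of any subinterval of $[0,\pi]$ carries a fixed proportion of its $W$-measure. It follows that $|\mu_i^\omega(U)|\ge c/\sin\tau_i$. Since $|U(\cos\theta)|\le\min\{N,1/\sin\theta\}$, Lemma~\ref{lem:comparison} gives
\begin{equation}\label{eq:nodal}
|P(\xi_j)|\le CB(P)\,|U(\xi_j)|\le\frac{CB(P)}{\sin\tau_j}.
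\end{equation}

We next locate the points $\xi_j$. Since $\nu_i(\cos N\theta)=0$, estimate~\eqref{eq:flat} gives $|\mu_i^\omega(T_N)|\le C/i^*$ for $1<i<N$. For $i=1,N$ this bound is trivial. Thus $B(\HH_N^\omega T_N)\le C/N$. The polynomials $\HH_N^\omega T_N$ and $T_N$ agree at $\xi_j$, so the first inequality in~\eqref{eq:nodal} yields
\[
|\tan N(\theta_j-\tau_j)|=\frac{|\cos N\theta_j|}{|\sin N\theta_j|}\le\frac C{N\sin\theta_j}\le\frac C{j^*},\qquad 1<j<N.
\]
For these $j$, it follows that $|\theta_j-\tau_j|\le C/(Nj^*)$ and that $\theta_j$ has distance at least $c/N$ from the endpoints of $I_j$. Moreover, $|s_1|=|s_N|\le C/N^2$. Since $N\ge3$, we conclude that, for all $j,k$,
\begin{equation}\label{eq:nodes}
|\xi_j-t_j|\le CN^{-2},\qquad |\theta_j-\theta_k|\ge c\,|j-k|/N .
\end{equation}

Fix $\theta\in I_i$ and $x=\cos\theta$. On $[0,\pi]$ we have $|\cos\theta-\cos\phi|\ge2(\theta-\phi)^2/\pi^2$. Together with~\eqref{eq:nodes}, this gives
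\[
\frac{|x-\xi_k|}{|x-t_k|}\le1+\frac C{(k-i)^2}\quad(k\ne i),\qquad
\frac{|t_j-t_k|}{|\xi_j-\xi_k|}\le1+\frac C{(k-j)^2}\quad(k\ne j).
\]
The products of these bounds over $k$ are at most $C$. Let $\ell_j$ and $\ell_j^0$ be the fundamental Lagrange polynomials for the nodes $\xi_k$ and $t_k$, respectively. We recall that
\[
\prod_{k\ne j}|t_j-t_k|=\frac{2^{1-N}N}{\sin\tau_j},\qquad
|\ell_i^0(x)|=\frac1N\Big|1+2\sum_{k=1}^{N-1}\cos k\theta\cos k\tau_i\Big|\le2 .
\]
Hence $|\ell_i(x)|\le C|\ell^0_i(x)|\le C$. For $j\ne i$, we use $|x-\xi_i|\le\pi\sin(\tau_i)/N$ and obtain
\[
|\ell_j(x)|\le C\,\frac{|x-\xi_i|}{|x-t_j|}\,\frac{\sin\tau_j}{\sin\tau_i}\,|\ell_i^0(x)|\le\frac{C\sin\tau_j}{N|x-t_j|}.
\]
Since $\sin\theta\le2\sin((\theta+\tau_j)/2)$, we also have $\sin\theta/|x-t_j|\le\pi/|\theta-\tau_j|$. Therefore, for all $j$,
\[
|\ell_j(x)|\sin\theta\le\frac{C\sin\tau_j}{1+|i-j|}.
\]
The claim follows from~\eqref{eq:nodal} and $P=\sum_jP(\xi_j)\ell_j$.
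\end{proof}

\subsection{Equiconvergence and convergence}

\begin{proposition}\label{prop:equi}
Let $-1<x<1$. For any sequence $(\rho_N)$ and any bounded measurable $f$,
\begin{equation}\label{eq:equiinf}
|\HH_N^\omega f(x)-\HH_Nf(x)|\le C_x\,N^{-1}\log^2N\;\|f\|_\infty .
\end{equation}
If $\eta_*>0$ and $1<p<\infty$, then, for any $f\in X^p_\omega$,
\begin{equation}\label{eq:equip}
|\HH_N^\omega f(x)-\HH_Nf(x)|\le C_x\,N^{1/p-1}\log^2N\;\|f\|_{X^p_\omega}.
\end{equation}
\end{proposition}

\begin{proof}
Let $P=\HH_N^\omega f$ and
\[
\Theta=\max_i\ \sin(\tau_i)\big(\mu_i^\omega(|f|)+\mu_i(|f|)\big).
\]
By Lemma~\ref{lem:stability} and~\eqref{eq:numu}, we have $\nu_i(|E(P-f)|)\le C\Theta\log N$ for $i=1,\dots,N$. If $1<i<N$, then $\mu_i^\omega(P-f)=0$ and~\eqref{eq:flat} give $|\mu_i(P-f)|\le C\mu_i(|P-f|)/i^*$. Since $i^*=1$ for the two remaining indices,
\[
|\nu_i(E(P-f))|\le\frac{C\Theta\log N}{i^*},\qquad i=1,\dots,N.
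\]
By Lemma~\ref{lem:periodic}(iii), $E(P-\HH_Nf)=h_NE(P-f)$. For $\theta\in[0,\pi]$, the distance of $\theta+\tau_i$ from $2\pi\ZZ$ is at least $|\theta-\tau_i|$. Hence, with $x=\cos\theta$, estimate~\eqref{eq:kernel} gives
\[
|P(x)-\HH_Nf(x)|\sin\theta\le C\Theta\log N\sum_{i=1}^N\frac1{i^*(1+N|\theta-\tau_i|)} .
\]
For each $i$, at least one of the two factors in the denominator is at least $N/C_x$. The sum is therefore at most $C_xN^{-1}\log N$. Since $\Theta\le2\|f\|_\infty$, this proves~\eqref{eq:equiinf}.

To prove~\eqref{eq:equip}, we claim that
\[
\mu_i^\omega(|f|)+\mu_i(|f|)\le C|s_i|^{-1/p}\|f\|_{X^p_\omega}.
\]
For $\mu_i$, this is H\"older's inequality. If $1<i<N$, or if $i=1$ and $\alpha\ge0$, then $\omega\le C\mu_i(\omega)$ on $s_i$, so that $\mu_i^\omega(|f|)\le C\mu_i(|f|)$. If $i=1$ and $\alpha<0$, then $\int_{s_1}\omega\,dx\ge c|s_1|$, and we apply H\"older's inequality in $L^p(\omega)$. The case $i=N$ is symmetric. Finally, $\eta_*>0$ gives $|s_i|\ge c\sin(\tau_i)/N$. Thus $\Theta\le CN^{1/p}\|f\|_{X^p_\omega}$, and~\eqref{eq:equip} follows.
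\end{proof}

\begin{theorem}\label{thm:conv}
Let $d\ge1$, let $\omega$ be a product of Jacobi weights, and assume that $\eta_*>0$. If $1<p<\infty$ and $f\in X^p_\omega$, then $\HH_N^\omega f\to f$ almost everywhere in $[-1,1]^d$.
\end{theorem}

\begin{proof}
Write $\HH_N^{\omega_j}=\HH_N+R_N^{(j)}$ and expand the tensor product. We let $E$ act in each variable. Since $|\sin\theta|^p\le|\sin\theta|$, we have $Ef\in L^p(\TT^d)$. By Lemma~\ref{lem:periodic}(iii) and Theorem~\ref{thm:max}, the term $\HH_N^{\otimes d}f$ tends to $f$ almost everywhere.

In any other term, $R_N^{(j)}$ acts for $j$ in a nonempty set $A$, and $\HH_N$ acts in the remaining variables $y$. Let $F_A(y)$ be the weighted $L^p$ norm of $f(\cdot,y)$ in the variables indexed by $A$. Then $F_A\in L^p(dy)$. Put $\gamma_N=N^{1/p-1}\log^2N$ and fix $x\in(-1,1)^d$. By~\eqref{eq:equip}, the functional $u\mapsto R_N^{(j)}u(x_j)$ is given by a kernel whose norm in the dual of $X^p_{\omega_j}$ is at most $C_x\gamma_N$. By H\"older's inequality, the product of these kernels maps $f$ to a function of $y$ bounded by $C_x\gamma_N^{|A|}F_A(y)$. Lemma~\ref{lem:periodic}(iii) and~\eqref{eq:crude} now bound the term at $x$ by
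\[
C_x\,\gamma_N^{|A|}\,(\log N)^d\,\MM(EF_A)\big((\arccos x_j)_{j\notin A}\big).
\]
Here $\MM$ and $E$ act in the remaining variables, and they are omitted if there are none. The last factor is finite for almost every $x$, so the term tends to zero almost everywhere.
\end{proof}

\section{A sharp convergence criterion}\label{sec:sharp}

In this section, we show that neither $\eta_*>0$ nor $p>1$ can be removed from Theorem~\ref{thm:conv}.

We first work with $d=1$ and write $\HH_Nf=\sum_{i=1}^N\mu_i(f)L_{N,i}$. By Lemma~\ref{lem:periodic}(iii) and~\eqref{eq:numu},
\[
L_{N,i}(\cos\theta)\sin\theta=\frac{|s_i|}{2\rho}\big(K_N(\theta-\tau_i)-K_N(\theta+\tau_i)\big).
\]
We insert~\eqref{eq:kernel} and use
\[
\sin N(\theta\pm\tau_i)=\pm(-1)^{i-1}\cos N\theta,\qquad
\cot\frac{\theta-\tau_i}2+\cot\frac{\theta+\tau_i}2=\frac{2\sin\theta}{t_i-\cos\theta}.
\]
For $x=\cos\theta\in(-1,1)$, $x\ne t_i$, this gives
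\begin{equation}\label{eq:cardinal}
\Big|L_{N,i}(x)-\frac{(-1)^{i-1}|s_i|}{2\sin\eta}\,\frac{T_N(x)}{x-t_i}\Big|\le\frac{C_x\,\eta^2}{(1+N|\theta-\tau_i|)^2}.
\end{equation}
We also need the following standard category argument.

\begin{lemma}\label{lem:baire}
Let $Y=C[-1,1]$ or $Y=L^1(-1,1)$. Assume that, for all $A>0$ and all $N_0$, there is $u\in Y$ with $\|u\|_Y\le1$ such that $\sup_{N\ge N_0}|\HH_Nu|>A$ outside a set of measure less than $1/A$. Then there is $f\in Y$ with $\sup_N|\HH_Nf|=\infty$ almost everywhere.
\end{lemma}

\begin{proof}
Let $G_n(f)=\{x:\sup_N|\HH_Nf(x)|\le n\}$ and $Y_n=\{f\in Y:|G_n(f)|\ge1/n\}$. If $f_l\to f$ in $Y$, then $\limsup_lG_n(f_l)\subset G_n(f)$. Hence $Y_n$ is closed.

Suppose that $Y_n$ has nonempty interior. Then it contains a closed ball of some radius $r>0$ centered at a polynomial $q$. Choose $N_0>\deg q$ and $A\ge n$ with $rA\ge n+\|q\|_\infty$, and take $u$ as in the assumption. For $N\ge N_0$ we have $\HH_N(q+ru)=q+r\HH_Nu$. Therefore $q+ru\notin Y_n$, which is a contradiction. By Baire's theorem, some $f\in Y$ belongs to no $Y_n$, and this $f$ has the required property.
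\end{proof}

\subsection{Divergence for short cells}

As in the constructions of~\cite{Gr,Ma}, we prescribe the data independently for different values of $N$. Here this is possible because the cells cover a set of small measure.

\begin{theorem}\label{thm:div}
If $\eta_*=0$, there is $f\in C[-1,1]$ such that, for every Jacobi weight $\omega$,
\[
\sup_N|\HH_N^\omega f(x)|=\infty\qquad\text{for almost every }x\in[-1,1].
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:equiinf}, it is enough to treat $\omega=1$. Choose $N_1<N_2<\cdots$ with $\eta_{N_k}\to0$. Let $s_{k,i}$ be the cells for $N=N_k$, let $D_k$ be their union, and let $\Lambda_k=\max_x\sum_i|L_{N_k,i}(x)|$. Since $|D_k|\le2\eta_{N_k}$, after passing to a subsequence we may assume that
\begin{equation}\label{eq:sparse}
2\Lambda_k\sum_{l>k}|D_l|\le\min_i|s_{k,i}|,\qquad k\ge1 .
\end{equation}
Let $\varepsilon_{k,i}$ be independent symmetric random signs, and set
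\[
Z_k(x)=\sum_{i=1}^{N_k}\varepsilon_{k,i}L_{N_k,i}(x).
\]

For almost every $\theta\in(0,\pi)$, we have $|\cos N_k\theta|\ge1/2$ for infinitely many $k$. Otherwise, there would be a set $G$ of positive measure on which $\cos^2N_k\theta<1/4$ for all large $k$, whereas $\int_G\cos^2N_k\theta\,d\theta\to|G|/2$. Fix such a $\theta$, put $x=\cos\theta$, and fix an integer $R\ge2$.

Let $N=N_k$, and let $\tau_i$ be the $l$-th node strictly to the right of $\theta$, where $l\le R$. Then $\tau_i-\theta\le l\pi/N$. As $k\to\infty$,
\[
\frac{|s_i|}{2\sin\eta}=(1+o(1))\frac{\sin\theta}N,\qquad |x-t_i|\le(1+o(1))\frac{l\pi\sin\theta}N .
\]
Thus~\eqref{eq:cardinal} gives $|L_{N,i}(x)|\ge|\cos N\theta|/(\pi l)-o(1)$. For infinitely many $k$, the sum of these $R$ moduli is therefore at least $(\log R)/7$. With probability at least $2^{-R-1}$, the corresponding $R$ terms of $Z_k(x)$ are all nonnegative and so is the sum of the other terms. The variables $Z_k(x)$ are independent. By the Borel--Cantelli lemma, $\limsup_kZ_k(x)\ge(\log R)/7$ almost surely. Since $R$ is arbitrary, Fubini's theorem allows us to fix the signs so that
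\[
\limsup_{k\to\infty}Z_k(x)=\infty\qquad\text{for almost every }x.
\]

By~\eqref{eq:sparse}, almost every $x$ belongs to finitely many of the sets $D_k$. Define $v(x)=\varepsilon_{k,i}$ if $D_k$ is the last of these sets containing $x$ and $x$ is interior to $s_{k,i}$. Set $v(x)=0$ in all other cases. Then $|v|\le1$ and
\[
\Big|\frac1{|s_{k,i}|}\int_{s_{k,i}}v\,dx-\varepsilon_{k,i}\Big|\le\frac2{|s_{k,i}|}\sum_{l>k}|D_l|\le\frac1{\Lambda_k}.
\]
Hence $|\HH_{N_k}v-Z_k|\le1$, and $\limsup_N|\HH_Nv|=\infty$ almost everywhere.

Given $A$ and $N_0$, choose $N'$ such that $\max_{N_0\le N\le N'}|\HH_Nv|>A+1$ outside a set of measure less than $1/A$. Take a continuous $u$ with $|u|\le1$, so close to $v$ in $L^1$ that $|\HH_N(u-v)|\le1$ for all $N\le N'$. Then $u$ satisfies the assumption of Lemma~\ref{lem:baire}, and the theorem follows.
\end{proof}

\subsection{Divergence for integrable functions}

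The next result adapts Kolmogorov's construction~\cite{Ko}, in its standard form based on point masses and Kronecker's theorem.

\begin{proposition}\label{prop:L1}
For any sequence $(\rho_N)$, there is $f\in L^1(-1,1)$ with $\sup_N|\HH_Nf|=\infty$ almost everywhere.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:div}, we may assume that $\eta_*>0$. Fix $n\ge2$. Choose $\phi_l\in((l-1)\pi/n,l\pi/n)$, $l=1,\dots,n$, such that $\pi,\phi_1,\dots,\phi_n$ are linearly independent over $\mathbb Q$ and no $y_l=\cos\phi_l$ is an endpoint of a cell for any $N$. Let $\sigma$ be the measure with mass $1/n$ at each $y_l$, and put
\[
\HH_N\sigma=\sum_{i=1}^N\frac{\sigma(s_i)}{|s_i|}\,L_{N,i}.
\]
For all but countably many $x=\cos\theta$, the numbers $\pi,\theta,\phi_1,\dots,\phi_n$ are also independent. By Kronecker's theorem, there are then arbitrarily large $N$ such that $|T_N(x)|\ge1/2$ and, for every $l$, the number $N\phi_l$ is at distance less than $\eta_*$ from $\frac\pi2\sgn(x-y_l)$ modulo $2\pi$. For these $N$, each $y_l$ lies in a cell $s_i$ with $(-1)^{i-1}=\sgn(x-y_l)$. This cell has length comparable to $1/N$, and $t_i\to y_l$. Hence~\eqref{eq:cardinal} gives
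\[
\limsup_{N\to\infty}|\HH_N\sigma(x)|\ge\frac1{4n}\sum_{l=1}^n\frac1{|x-y_l|}\ge\frac1{4n}\sum_{l=1}^n\frac1{|\theta-\phi_l|}\ge\frac{\log n}{4\pi}.
\]
Given $A$ and $N_0$, take $n$ with $\log n>4\pi A$. Then choose $N'$ such that $\max_{N_0\le N\le N'}|\HH_N\sigma|>A$ outside a set of measure less than $1/A$. Spreading each mass uniformly over a sufficiently short interval around $y_l$, we obtain $u$ with $\|u\|_1=1$ and $\HH_Nu=\HH_N\sigma$ for all $N\le N'$. Lemma~\ref{lem:baire} completes the proof.
\end{proof}

\subsection{The characterization}

We now combine the preceding results.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $\omega$ be a product of Jacobi weights, and let $0<\rho_N\le\pi/(2N)$ for $N\ge3$. The following statements are equivalent:
\begin{enumerate}
\item $\inf_NN\rho_N>0$;
\item for every $1<p<\infty$ and every $f\in X^p_\omega$, we have $\HH_N^\omega f\to f$ almost everywhere;
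\item for every $f\in C([-1,1]^d)$, the sequence $\HH_N^\omega f(x)$ is bounded for all $x$ in some set of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement implies the second by Theorem~\ref{thm:conv}. The second implies the third, because continuous functions belong to $X^p_\omega$. If the first statement fails, let $f_1$ be the function of Theorem~\ref{thm:div} and put $f(x)=f_1(x_1)$. Since constants are reproduced, $\HH_N^\omega f(x)=\HH_N^{\omega_1}f_1(x_1)$. This sequence is unbounded almost everywhere, so the third statement fails.
\end{proof}

\begin{corollary}
Let $F$ be absolutely continuous on $[-1,1]$, and let $\mathcal I_NF\in\Pi_N$ interpolate $F$ at the points $\cos(i\pi/N)$, $i=0,\dots,N$. If $F'\in L^p(-1,1)$ for some $p>1$, then $(\mathcal I_NF)'\to F'$ almost everywhere. For some absolutely continuous $F$, the sequence $(\mathcal I_NF)'$ is unbounded almost everywhere.
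\end{corollary}

\begin{proof}
For $\rho_N=\pi/(2N)$, the functions $(\mathcal I_NF)'$ and $F'$ have the same integral over each cell. Hence $(\mathcal I_NF)'=\HH_NF'$, and we apply Theorem~\ref{thm:conv} and Proposition~\ref{prop:L1}.
\end{proof}

\begin{remark}
Consider $N$ intervals with endpoints in $\{\cos(i\pi/N):0\le i\le N\}$ whose endpoint graph is connected, in the sense of~\cite[Section~2]{GNS}. The weighted integrals over these intervals and those over the Chebyshev--Lobatto cells determine each other, so the two histopolants coincide. Theorem~\ref{thm:conv} therefore holds for any sequence of such families, including the nested and the supplemented sliding-window families of~\cite{GNS}.
\end{remark}

\begin{remark}
For the first kind Chebyshev weight, the spectral condition number computed in~\cite[Section~3]{GNS} depends on $\rho$ only through the factor $1/\sinc((N-1)\rho)$, which lies between $1$ and $\pi/2$. Letting $N\rho_N\to0$ thus improves the conditioning by a bounded factor. By Theorem~\ref{thm:main}, it also destroys almost everywhere convergence, even for continuous functions.
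\end{remark}

\section{Conclusions and Future Work}

We determined when Jacobi weighted histopolation on nonoverlapping cells of constant angular length, centered at the Chebyshev nodes, converges almost everywhere for all functions in $X^p_\omega$, $p>1$. In every dimension, with equal degrees in all variables, this happens exactly when $N\rho_N$ is bounded away from zero. Otherwise, the histopolants of some continuous function are unbounded almost everywhere. For the constant weight, the restriction $p>1$ is also necessary.

Three questions are not addressed here. The first is to find the sharp modulus of continuity that restores almost everywhere convergence when $N\rho_N\to0$ at a given rate. The second concerns degrees that grow independently in the different variables, where Fefferman's counterexample for rectangular Fourier sums~\cite{Fe2} suggests divergence. The third is to extend the criterion to generalized Jacobi weights and to other partitions, such as the Legendre--Gauss--Lobatto one.

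\end{document}
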